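# A QUADRATIC EQUIVALENCE BOUND FOR BASIS SELECTION VIA $\ell_p$ DIVERSITY MEASURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The equivalence theorem of Donoho and Elad guarantees that Basis Pursuit finds any representation with fewer than $b=(1+1/\kappa)/2$ terms, where $\kappa$ is the coherence of the dictionary. This number is usually small, and it cannot be raised if every support must be covered. But what does coherence alone guarantee if an exponentially small fraction of the supports may be discarded? We answer this question for arbitrary dictionaries with $M$ columns. First, for each $0<p<1$, we show that $\ell_p$ minimization recovers every weight vector on nearly every support of size $k$, provided that $k/M$ and $k\kappa^2\log(M/k)$ are small. Next, for $p=1$, we show that it suffices for $k/M$ to be small and for $2k\kappa^2\log(M/k)$ to stay below one by a fixed margin. The constant 2 is best possible. Thus $b$ is squared, up to a logarithm, without the random signs or spectral norm conditions of earlier average-case results.

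## 1. INTRODUCTION

Many signal processing tasks call for expressing a signal with a few columns of a redundant dictionary. The usual model is

$$t=\Phi w+\epsilon, \tag{1}$$

where $\Phi\in\mathbb R^{N\times M}$ has columns of unit Euclidean norm, $w$ holds the weights, and $\epsilon$ is noise. In the absence of noise, a sparse weight vector $w_0$ is commonly sought by solving

$$\min_w\ d_p(w)\triangleq\sum_{i=1}^M|w_i|^p\qquad\text{s.t. }t=\Phi w, \tag{2}$$

either with $p=1$ (Basis Pursuit [1]) or with $p<1$ [2].

Let $G\triangleq\Phi^T\Phi$ and $\kappa\triangleq\max_{i\ne j}|G_{ij}|$, and assume $\kappa>0$. The equivalence theorem [3] states that Basis Pursuit returns $w_0$ whenever $w_0$ has fewer than $b\triangleq(1+1/\kappa)/2$ nonzero entries. The same holds for $p<1$ [4]. Wipf and Rao [5] derived confidence intervals for $b$ when $\Phi$ is Gaussian, and found that $b$ is typically too small to cover the sparsity levels used in experiments. In fact, $b=O(\sqrt N)$ for every dictionary with $M\ge2N$. Yet no larger function of $\kappa$ works for all supports [6].

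Later work therefore considered most supports. Following Candès and Romberg [7], Tropp [8] and Candès and Plan [9] obtained recovery of $k$-sparse vectors under the conditions

$$\kappa\le \frac{c}{\log M},\qquad k\le\frac{cM}{\|\Phi\|^2\log M}. \tag{3}$$

These are the closest precedents for our results. They involve the spectral norm $\|\Phi\|$, and they draw the signs of $w_0$ at random along with its support. Experiments indicate that many deterministic dictionaries even match the Gaussian phase transition [10]. This was recently proved in [11] for $k$, $N$ and $M$ growing proportionally, under a condition on the row-space projection and again with random signs. Supports on which *all* weight vectors are recovered were studied in [12], using certificates computed from the particular dictionary.

Here we assume only what the equivalence theorem assumes, and we keep its conclusion for all signs and amplitudes, even if they are chosen after the support. First, for each $0<p<1$, we raise the admissible sparsity from order $1/\kappa$ to order $1/(\kappa^2\log(M/k))$. Secondly, for $p=1$, our main result (Theorem 2) finds the best constant. As $M\kappa^2\to\infty$, the new equivalence bound is asymptotically

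$$\frac{1}{2\kappa^2\log(M\kappa^2)}=\frac{(2b-1)^2}{2\log(M\kappa^2)}. \tag{4}$$

This is the Gaussian weak threshold $N/(2\log(M/N))$ of [13], with $1/\kappa^2$ in place of $N$. In both cases the exceptional supports form a fraction of at most $(k/M)^{c/\kappa}$.

Several of our tools are borrowed. Random approximation by sparse vectors is Maurey's method [14]. It was combined with a union bound over the approximants in [15], and applied scale by scale in [16]. Charging less for indices that already belong to the sample is the idea behind sample compression [17]. We apply these devices to the identity $v=(I-G)v$, which holds for every null vector of $\Phi$.

## 2. EQUIVALENCE ANALYSIS WITH $p<1$

Call a set $S\subset\{1,\dots,M\}$ *$p$-exact* if every $w_0$ supported in $S$ is the unique solution of (2) with $t=\Phi w_0$. As is well known [4], this holds if and only if

$$d_p(v_S)<d_p(v_{S^c})\qquad\text{for all nonzero }v\in\mathrm{Null}(\Phi), \tag{5}$$

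where $v_S$ is the restriction of $v$ to $S$. Sufficiency follows from $d_p(w_0+v)\ge d_p(w_0)-d_p(v_S)+d_p(v_{S^c})$, and necessity from the choice $w_0=v_S$.

From now on $\Phi$ is fixed, $S$ is a uniformly random set of size $k\ge1$, and

$$\delta\triangleq k/M,\qquad L\triangleq\log(M/k),\qquad H\triangleq I-G.$$

Logarithms are natural. Note that all entries of $H$ are at most $\kappa$ in magnitude.

A null vector can be concentrated on about $1/\kappa$ coordinates, and this is what limits $b$. Our first result shows that a random support captures very little of any such concentration (all proofs of numbered results are in the Appendix).

**Lemma 1** *For each $p\in(0,1]$ there are constants $\beta_0,C>0$ with the following property. Let $\delta\le1/e$, $k\le D\le1/(\kappa^2L)$, $0<\beta\le\beta_0$ and $u\ge0$. With probability at least $1-2e^{-u}$, every $v$ with $d_p(v)\le1$ and $\|Gv\|_\infty^p\le1/D$ satisfies*

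$$\sum_{i\in S:\ |v_i|^p>1/(\beta D)}|v_i|^p\le C\left(\beta^{p/5}+\frac{1+\kappa u}{L}\right). \tag{6}$$

The entries of $v_S$ omitted from (6) contribute at most $k/(\beta D)$, which leads to the following guarantee.

**Theorem 1** *For each $p\in(0,1)$ there is a constant $c>0$ such that, for every dictionary, if $k\le cM$ and $k\kappa^2\log(M/k)\le c$, then all but a fraction $(k/M)^{c/\kappa}$ of the supports of size $k$ are $p$-exact.*

If the maximally sparse solution has such a support, then (2) finds it. Conversely, suppose that $S$ is $p$-exact and the entries of $w_0$ on $S$ have a joint density. Then $w_0$ is almost surely the unique maximally sparse solution, by a dimension count like that in [5, Lemma 2]. Indeed, the columns in $S$ are independent by (5). A different set of at most $k$ columns can represent $\Phi w_0$ with positive probability only if it has the same span. Some column $j\notin S$ would then lie in that span. This gives a null vector supported on $S\cup\{j\}$ with $|v_j|^p\le\|v_S\|_1^p\le d_p(v_S)$, contrary to (5).

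## 3. EQUIVALENCE ANALYSIS WHEN $p=1$

To obtain the best constant, we must treat the small entries of $v_S$ with more care. Define

$$V(S)\triangleq\{v:\ \|v_S\|_1\le1,\ \|v_{S^c}\|_1\le1,\ \|Gv\|_\infty\le\beta/k\}.$$

**Lemma 2** *Let $0<\gamma<1$, $0<\beta\le1/3$ and $u\ge0$. Suppose that $\delta\le1/e$, $k\ge\beta^{-3}$ and $2k\kappa^2L\le1-\gamma$. With probability at least $1-e^{-u}$, every $v\in V(S)$ satisfies*

$$\sum_{i\in S:\ |v_i|\le2/(\beta k)}|v_i|\le1-\frac\gamma2+7\beta+\frac1{\sqrt{\beta^3L}}+\frac{8+u/k}{\beta^3L}. \tag{7}$$

Together, the two lemmas give our main result.

**Theorem 2** *(Quadratic Equivalence Theorem) For each $\gamma\in(0,1)$ there are constants $\delta_0,c,C>0$, depending only on $\gamma$, with the following property. Let $\Phi$ be any dictionary with unit-norm columns and coherence $\kappa$. If $k\le\delta_0M$ and*

$$2k\kappa^2\log(M/k)\le1-\gamma, \tag{8}$$

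*then all but a fraction $(k/M)^{c/\kappa}$ of the supports $S$ of size $k$ satisfy*

$$\|v_S\|_1\le(1-\gamma/4)\|v_{S^c}\|_1+Ck\|Gv\|_\infty\qquad\text{for all }v\in\mathbb R^M. \tag{9}$$

*In particular, Basis Pursuit recovers every $w_0$ supported in any such $S$.*

For example, the union of the identity and a Hadamard basis has $b\approx\sqrt N/2$. Here (3) allows $k$ of order $N/\log N$ with random signs, whereas Theorems 1 and 2 allow $k$ proportional to $N$ with arbitrary signs.

Inequality (9) also covers the noisy model (1). Let $w_0$ be arbitrary, suppose $\|\Phi^T\epsilon\|_\infty\le\eta$, and let $\hat w$ minimize $\|w\|_1$ subject to $\|\Phi^T(t-\Phi w)\|_\infty\le\eta$, as in [18]. Then $v=\hat w-w_0$ obeys $\|Gv\|_\infty\le2\eta$ and $\|v_{S^c}\|_1\le\|v_S\|_1+2\|(w_0)_{S^c}\|_1$. Hence (9) gives

$$\|\hat w-w_0\|_1\le C'\big(\|(w_0)_{S^c}\|_1+k\eta\big),$$

where $C'$ depends only on $\gamma$.

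Two questions remain. Can Theorem 2 be improved? And what happens when most correlations are much smaller than $\kappa$?

### 3.1. Sharpness

Consider first the exceptional fraction. Take the $2n$ vertices of a centered regular simplex, together with $M-2n$ orthonormal columns orthogonal to them. Then $\kappa=1/(2n-1)$ and $b=n$. Since the vertices sum to zero, any support containing $n$ specified vertices violates (5). For $k\ge2n$, these supports form a fraction of at least $(k/2M)^{b}$. Thus the exponent in Theorems 1 and 2 has the right order.

The constant in (8) is also exact.

**Theorem 3** *Consider a sequence of dictionaries with $\Phi\Phi^T=RI$, where $R=M/N\to\infty$, $M\le N^2$ and $\kappa^2\le1/N$. Fix $\gamma\in(0,1)$. The fraction of supports of size $k$ that are $1$-exact tends to one if $k\le(1-\gamma)N/(2\log R)$, and to zero if $k\ge(1+\gamma)N/(2\log R)$.*

This locates the transition for real equiangular tight frames and unions of mutually unbiased bases whose redundancy grows. When $N$ is a power of 4, there are $N/2+1$ orthonormal bases of $\mathbb R^N$ whose cross-correlations all equal $\pm N^{-1/2}$ [19]. Applying Theorem 3 to $R$ of these bases shows that the 2 in (8) cannot be replaced by any smaller number.

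### 3.2. Uneven Correlations

Define the mean-square coherence

$$\nu^2\triangleq\max_j\frac1M\sum_{i\ne j}G_{ij}^2\le\min\left\{\kappa^2,\frac{\|\Phi\|^2}M\right\}.$$

If we give up the exact constant and replace $\log(M/k)$ by $\log M$, then $\nu$ can take the place of $\kappa$ in (8). The proof uses contraction in the manner of Talagrand [20].

**Theorem 4** *There is an absolute constant $c>0$ such that, if $k\le cM$, $\kappa\log M\le c$ and $k\nu^2\log M\le c$, then all but a fraction $2e^{-1/(4\kappa)}$ of the supports of size $k$ are $1$-exact.*

Consequently, up to the value of $c$, random signs are unnecessary for noiseless recovery throughout the range (3).

## 4. CONCLUSIONS

We have shown that the coherence of a dictionary certifies much more than the bound $b$ suggests. Below $b$, no support fails. From there up to the level (4), Basis Pursuit fails on an exponentially small fraction of supports, and for some dictionaries it fails on nearly all supports just beyond (4). For $0<p<1$ we obtained a guarantee of the same order for the global minimizer, although without a sharp constant. The constants $\delta_0$ and $c$ in our proofs are small, so sharper estimates would be needed at the dimensions simulated in [5].

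## 5. APPENDIX

Both lemmas use the following inequality. For a fixed set $A$ and fixed numbers $g_i\ge0$,

$$\mathrm E\Big[\mathbf 1\{A\subset S\}\prod_{i\in S\setminus A}(1+g_i)\Big]\le\delta^{|A|}\exp\Big(\delta\sum_{i=1}^Mg_i\Big). \tag{10}$$

To see this, expand the product and use $\mathrm P(T\subset S)\le\delta^{|T|}$ for each set $T$.

**Proof of Lemma 1:** We take $\beta_0\le1/16$ and decrease it as needed, depending only on $p$.

Let $v$ satisfy the hypotheses. We may assume that some entry has $|v_i|^p>1/(\beta D)$, so that $\|Gv\|_\infty\le\|v\|_\infty/2$. Since $v=Hv+Gv$ and $\|Hv\|_\infty\le\kappa\|v\|_1\le\kappa\|v\|_\infty^{1-p}$, it follows that $\|v\|_\infty^p\le2\kappa$.

Put $s_j=2^j/\kappa$ and $J=\{j\ge0:s_j<2\beta D\}$. Each entry counted in (6) has $1/s_j<|v_i|^p\le2/s_j$ for some $j\in J$. Define

$$n_j=\#\{i\in S:|v_i|^p>1/s_j\},\qquad \bar n_j=\#\{i\le M:|v_i|^p>1/(4s_j)\}.$$

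The left side of (6) is at most $\sum_{j\in J}2n_j/s_j$. Summing a geometric series for each $i$ also gives

$$\sum_j\bar n_j/s_j\le8d_p(v)\le8. \tag{11}$$

We next construct an event that does not depend on $v$. Fix $j\in J$ and write

$$s=s_j,\quad r=s/D<2\beta,\quad\tau=s^{-1/p},\quad\Delta=\tau r^{-1/4},\quad\lambda=\delta r^2.$$

For $z\in\mathbb Z^M$, let $B(z)=\{i:\Delta|(Hz)_i|>\tau/2\}$. If $\beta_0$ is small, then

$$\sum_{z\in\mathbb Z^M}\lambda^{d_p(z)}=\Big(1+2\sum_{n\ge1}\lambda^{n^p}\Big)^M\le e^{3\lambda M}.$$

By (10) with $A=\emptyset$ and $g_i=(e^L-1)\mathbf 1\{i\in B(z)\}$, the variable $\exp(L|B(z)\cap S|-|B(z)|)$ has mean at most one. Sum these variables with weights $\lambda^{d_p(z)}$ and apply Markov's inequality. With probability at least $1-e^{-u-j}$, all $z\in\mathbb Z^M$ satisfy

$$L|B(z)\cap S|\le|B(z)|+d_p(z)\log(1/\lambda)+3\lambda M+u+j. \tag{12}$$

Thus (12) holds for all $j\in J$ with probability at least $1-2e^{-u}$. Fix such an $S$.

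Given $v$ and $j$, round each $v_l/\Delta$ independently to one of its two neighboring integers $z_l$, with $\mathrm Ez_l=v_l/\Delta$. Jensen's inequality gives

$$\mathrm E\,d_p(z)\le\Delta^{-p}=sr^{p/4}.$$

Moreover, $\mathrm{Var}(z_l)\le\min\{|v_l|/\Delta,1\}\le|v_l/\Delta|^p$. Hence $(Hz)_i-(Hv)_i/\Delta$ is a sum of independent centered terms, each bounded by $\kappa$, with total variance at most $\kappa^2s$. Since $\kappa\le\kappa^2s\le r/L$, Bernstein's inequality yields

$$\mathrm P\big(|\Delta(Hz)_i-(Hv)_i|>\tau/8\big)\le2\exp\Big(-\frac{\sqrt r}{192\kappa^2s}\Big)\le2\exp\Big(-\frac L{192\sqrt r}\Big)\le\lambda.$$

The last step holds for small $\beta_0$ because $L\ge1$.

We also have $|(Hv)_i-v_i|\le D^{-1/p}=\tau r^{1/p}\le\tau/8$. Therefore an index with $|v_i|>\tau$ belongs to $B(z)$ with probability at least $1-\lambda\ge1/2$. An index with $|v_i|\le\tau/4$ belongs to $B(z)$ with probability at most $\lambda$, and at most $\bar n_j$ indices have $|v_i|>\tau/4$. Averaging (12) over $z$ and using $\lambda M=kr^2\le sr$, we obtain

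$$\frac L2\,n_j\le\bar n_j+4sr+sr^{p/4}\big(L+2\log(1/r)\big)+u+j.$$

Now multiply by $4/(Ls_j)$ and sum over $J$. By (11), the first term on the right contributes at most $32/L$. The values of $r$ form a geometric sequence below $2\beta$, so the next two terms contribute at most $C\beta^{p/5}$. The last two contribute at most $8\kappa(u+1)/L$. This proves (6). ■

**Proof of Theorem 1:** Choose $\beta\le\beta_0$ so that $C\beta^{p/5}\le1/12$ in (6). Set $D=6k/\beta$ and $u=1+cL/\kappa$. For sufficiently small $c$, we have $\delta\le1/e$, $D\le1/(\kappa^2L)$, and

$$C(1+\kappa u)/L\le C(c+2/L)\le1/12.$$

By Lemma 1, outside an event of probability $2e^{-u}\le\delta^{c/\kappa}$, every null vector with $d_p(v)=1$ satisfies $d_p(v_S)\le1/6+k/(\beta D)=1/3$. This implies (5). ■

**Proof of Lemma 2:** Set

$$m=\lceil\beta^3k\rceil,\quad m'=\lceil\beta^2k\rceil,\quad\theta=2mL,\quad\sigma^2=\kappa^2\Big(\frac1m+\frac1{m'}\Big).$$

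Then $m\le2\beta^3k$, $m\le m'\le2\beta^2k\le k$, and $m/m'\le2\beta$. For integer vectors $z,z'$ with $\|z\|_1\le m$ and $\|z'\|_1\le m'$, let $A$ be the support of $z'$ and define

$$y=H\Big(\frac zm+\frac{z'}{m'}\Big),\qquad g_i=\min\Big\{e^L,\ \exp\Big(\theta|y_i|-\frac{\theta^2\sigma^2}2-\frac{\theta\beta}k\Big)\Big\}.$$

These quantities do not depend on $S$. The number of choices of $z$ is at most

$$\delta^{-m}\sum_{z\in\mathbb Z^M}\delta^{\|z\|_1}=\delta^{-m}\Big(\frac{1+\delta}{1-\delta}\Big)^M\le e^{mL+3k}.$$

Similarly, inserting the factor $2^{m'-\|z'\|_1}\ge1$ gives

$$\sum_{z'}\delta^{|A|}\le2^{m'}(1+2\delta)^M\le e^{3k}.$$

Multiply (10) by $\exp(-\delta\sum_ig_i)$, sum over all pairs $(z,z')$, and apply Markov's inequality. With probability at least $1-e^{-u}$, every pair with $A\subset S$ satisfies

$$\sum_{i\in S\setminus A}\log(1+g_i)\le\delta\sum_{i=1}^Mg_i+mL+6k+u. \tag{13}$$

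Fix such an $S$ and any $v\in V(S)$.

Let $z$ be the sum of $m$ independent copies of a random vector that equals $\mathrm{sgn}(v_l)e_l$ with probability $|v_l|$ for each $l\notin S$, and is zero otherwise. Here $e_l$ is the $l$th coordinate vector. Independently, form $z'$ in the same way from $m'$ copies, using the indices $l\in S$. Then $A\subset S$ and $\mathrm Ey=Hv$. Writing $\zeta=y-Hv$, we have

$$|y_i-v_i|\le|\zeta_i|+\beta/k,\qquad \mathrm E|\zeta_i|\le\sigma,\qquad\mathrm Ee^{\pm\theta\zeta_i}\le e^{\theta^2\sigma^2/2}, \tag{14}$$

where the last bound is Hoeffding's lemma. We now average both sides of (13) over $(z,z')$.

On the right side, (14) gives $\mathrm Eg_i\le2\min\{e^L,e^{\theta|v_i|}\}$. By convexity, $\min\{e^L,e^x\}\le1+e^Lx/L$ for all $x\ge0$. Consequently,

$$\delta\sum_i\mathrm Eg_i\le2k+2\theta\|v\|_1/L\le2k+8m\le10k. \tag{15}$$

On the left side, all terms are nonnegative. Let $S_0$ be the set of indices counted in (7). For $i\in S_0$ we have $\theta|v_i|\le8\beta^2L\le L$, and so

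$$\log(1+g_i)\ge\log g_i\ge\theta\Big(|v_i|-|\zeta_i|-\frac{2\beta}k-\frac{\theta\sigma^2}2\Big).$$

The entries indexed by $S_0\cap A$ have total magnitude at most $2m'/(\beta k)\le4\beta$. Combining these facts with (13)–(15) and dividing by $\theta$, we find

$$\|v_{S_0}\|_1\le6\beta+k\sigma+\frac{k\theta\sigma^2}2+\frac{mL+16k+u}\theta.$$

Finally,

$$\frac{k\theta\sigma^2}2=k\kappa^2L\Big(1+\frac m{m'}\Big)\le\frac{1-\gamma}2+\beta,\qquad k\sigma\le\sqrt{\frac k{mL}}\le\frac1{\sqrt{\beta^3L}},$$

and the last term is at most $1/2+(8+u/k)/(\beta^3L)$. This proves (7). ■

**Proof of Theorem 2:** It suffices to find $\beta=\beta(\gamma)\le1/12$ such that, with the stated probability,

$$\|v_S\|_1\le1-\gamma/4\qquad\text{for all }v\in V(S). \tag{16}$$

Indeed, divide an arbitrary $v\ne0$ by $\max\{\|v_S\|_1,\|v_{S^c}\|_1,k\|Gv\|_\infty/\beta\}$. By (16), this maximum is not attained by its first term, and (9) follows with $C=1/\beta$.

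If $k\kappa\le1/3$, then $v=Hv+Gv$ gives $\|v_S\|_1\le2k\kappa+\beta\le3/4$ on $V(S)$. Thus (16) holds for every $S$.

Now suppose $k\kappa>1/3$. By (8), $k\ge2(k\kappa)^2L>2L/9$, so $k\ge\beta^{-3}$ once $\delta_0$ is small enough. Set $u=2+cL/\kappa$, and note that

$$\kappa u/L\le c+2/L,\qquad u/(kL)\le3c+2/L.$$

Apply Lemma 1 to $v/2$ with $p=1$ and $D=k$, and apply Lemma 2 to $v$. Outside an event of probability $3e^{-u}\le\delta^{c/\kappa}$, every $v\in V(S)$ satisfies

$$\|v_S\|_1\le1-\frac\gamma2+C_1\Big(\beta^{1/5}+\frac{c+L^{-1/2}}{\beta^3}\Big),$$

where $C_1$ is absolute. Choosing first $\beta$, and then $c$ and $\delta_0$, sufficiently small gives (16). ■

**Proof of Theorem 3:** The function $k\log(M/k)$ increases for $k<M/e$, and $\log(M/k)\sim\log R$ at $k=(1-\gamma)N/(2\log R)$. The first assertion therefore follows from Theorem 2, applied with $\gamma/2$.

For the second, subsets of a $1$-exact set are $1$-exact, so we may take $k=\lceil(1+\gamma)N/(2\log R)\rceil$. Note that $R\le N$. Let $x$ be a sum of $k$ independent vectors, each uniform on $\{\pm e_1,\dots,\pm e_M\}$. The indices drawn can be enlarged at random to a uniform set $S$ of size $k$. Each draw shares its index with another draw with probability at most $k/M$, so $\|x\|_1/k\to1$ in probability. We will construct a representation of $\Phi x$ with smaller $\ell_1$-norm.

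Put $Y=\sqrt{N/k}\,(G-I)x$. This is a sum of $k$ independent symmetric vectors whose entries are bounded by $k^{-1/2}$. Since $G^2=RG$ and $\Phi G=R\Phi$,

$$\mathrm{Cov}(Y)=\frac{(R-2)G+I}R,\qquad\Phi Y=(R-1)\sqrt{N/k}\;\Phi x. \tag{17}$$

Let $Z$ be a centered Gaussian vector with the same covariance. Its coordinates have variance $1-1/R$, and their correlations are at most $\kappa$ in magnitude.

Set $\theta^2=2\log R/(1+\gamma/2)$. Choose an odd, nondecreasing, smooth function $f$ that equals 0 on $[0,\theta-1]$ and 1 on $[\theta,\infty)$, with its first four derivatives bounded by an absolute constant. Define

$$q=\mathrm E|f(Z_1)|,\qquad a=\frac{\mathrm E[Z_1f(Z_1)]}{\mathrm EZ_1^2},\qquad h(y)=f(y)-ay.$$

Because $e^{\theta}=R^{o(1)}$, Gaussian tail estimates give

$$q=R^{o(1)}e^{-\theta^2/2},\qquad(\theta-1)q\le a\le R^{o(1)}q.$$

In particular, $Rq$ is eventually at least a fixed positive power of $R$.

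The function $h$ is odd and has no linear Hermite component, while $|f|$ is even. Both have Gaussian second moment at most $q$. For $j\ne l$, the Hermite expansion thus gives

$$|\mathrm E\,h(Z_j)h(Z_l)|\le\kappa^3q,\qquad|\mathrm{Cov}(|f(Z_j)|,|f(Z_l)|)|\le\kappa^2q. \tag{18}$$

We transfer these estimates to $Y$ by Lindeberg's method. The functions $h$ and $|f|$, and their first four derivatives, are bounded in magnitude by a constant times

$$\Psi(y)=e^{-\theta(\theta-1)}\cosh(\theta y)+a\cosh y,$$

and $\Psi(y+y')\le e^{\theta|y'|}\Psi(y)$. Replace the $k$ summands of $(Y_j,Y_l)$, one at a time, by centered Gaussian vectors with the same covariance. Moments through order three agree. Either kind of summand $\xi$ satisfies $\mathrm E[\|\xi\|_2^4e^{2\theta\|\xi\|_2}]=O(k^{-2})$. If $U$ is the sum of the other $k-1$ summands and $|\alpha_1|,|\alpha_2|\le\theta$, then expanding each moment generating function gives

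$$\mathrm Ee^{\alpha_1U_1+\alpha_2U_2}\le\exp\Big(\frac{\alpha_1^2+\alpha_2^2}2+\theta^2\kappa+O(\theta^4/k)\Big).$$

The last two terms in the exponent tend to zero, so $\mathrm E[\Psi(U_1)\Psi(U_2)]\le R^{o(1)}q^2$. Summing the fourth-order Taylor remainders, we obtain, for $F=h$ or $F=|f|$,

$$|\mathrm EF(Y_j)F(Y_l)-\mathrm EF(Z_j)F(Z_l)|\le R^{o(1)}q^2/k\qquad(j\ne l). \tag{19}$$

The same argument in one variable gives $\mathrm E|f(Y_j)|=q(1+o(1))$, uniformly in $j$. For the diagonal terms, Hoeffding's bound $\mathrm P(|Y_j|\ge\theta-1)\le2e^{-(\theta-1)^2/2}$ gives $\mathrm EF(Y_j)^2\le R^{o(1)}q$.

Now apply $f$ and $h$ to $Y$ entrywise. Since $\kappa^2/q\le1/(Rq)\to0$, these estimates and Chebyshev's inequality show that

$$\|f(Y)\|_1/(Mq)\to1\quad\text{in probability}. \tag{20}$$

They also give

$$\mathrm E\|\Phi h(Y)\|_2^2=\sum_{j,l}G_{jl}\,\mathrm E\,h(Y_j)h(Y_l)\le R^{o(1)}\Big(Mq+M^2\kappa^4q+\frac{M^2\kappa q^2}k\Big).$$

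Let $\rho=Gh(Y)/R$. Then $\Phi\rho=\Phi h(Y)$ and $\|\rho\|_1\le\sqrt M\|\rho\|_2=\sqrt N\|\Phi h(Y)\|_2$. Using $M\kappa^4\le1$ and $k\ge N/(2\log N)$, we find

$$\frac{\mathrm E\|\rho\|_1^2}{(Mq)^2}\le R^{o(1)}\Big(\frac1{Rq}+\frac{\sqrt N}k\Big)\to0. \tag{21}$$

By (17), the vector

$$w=\frac{f(Y)-\rho}{a(R-1)\sqrt{N/k}}$$

satisfies $\Phi w=\Phi x$. By (20), (21) and $a\ge(\theta-1)q$, with probability tending to one,

$$\|w\|_1\le(1+o(1))\frac{\sqrt{Nk}}\theta\le(1+o(1))\,k\sqrt{\frac{1+\gamma/2}{1+\gamma}}<\|x\|_1.$$

On this event $S$ is not $1$-exact. ■

**Proof of Theorem 4:** Let $\xi_i$ be independent Bernoulli variables with mean $\delta$. Put

$$K=\{v\in\mathrm{Null}(\Phi):\|v\|_1\le1\},\qquad X=\sup_{v\in K}\sum_i\xi_i|v_i|.$$

By (5), the set $\{i:\xi_i=1\}$ is $1$-exact whenever $X<1/2$. Let $x_i$ be $\xi_i$ times an independent random sign. Symmetrization costs a factor 2. The contraction principle [21, Theorem 4.12] then replaces $|v_i|$ by $v_i$ in the signed sum, at the cost of another factor 2. Since $v=Hv$ on $K$,

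$$\mathrm EX\le\delta+4\,\mathrm E\sup_{v\in K}|x^Tv|\le\delta+4\,\mathrm E\|Hx\|_\infty.$$

Each $(Hx)_j$ is a sum of independent centered terms bounded by $\kappa$, with variance at most $k\nu^2$. Bernstein's inequality and a union bound give $\mathrm E\|Hx\|_\infty\le C(\nu\sqrt{k\log M}+\kappa\log M)$. Hence $\mathrm EX\le1/8$ for small $c$.

Since $\|v\|_\infty\le\kappa$ on $K$, the variable $W=X/\kappa$ is a supremum of sums of independent terms in $[0,1]$, and is therefore self-bounding. Such variables satisfy $\mathrm P(W\ge\mathrm EW+y)\le\exp(-y^2/(2\mathrm EW+2y/3))$ [22, Theorem 6.12]. Taking $y=3/(8\kappa)$ gives $\mathrm P(X\ge1/2)\le e^{-1/(4\kappa)}$.

Finally, $\mathrm P(\sum_i\xi_i\ge k)\ge1/2$, and the fraction of supports that fail is nondecreasing in their size. The fraction at size $k$ is thus at most $2e^{-1/(4\kappa)}$. ■
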